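\documentclass[runningheads]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\algnewcommand{\Parameters}[1]{\item[\textbf{Parameters:}]{#1}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{Liquidity Provision Against Arbitrage: The Optimal Worst-Case Guarantee for Posted Curves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Liquidity Provision Against Arbitrage}
\institute{}
\maketitle

\begin{abstract}
An Automated Market Maker rebalances its reserves by trading with arbitrageurs, and a fee-free constant product pool pays them the entire gain from rebalancing. We determine how much of this gain a pool can keep under adversarial prices, when it may post a new curve in each block and trades only with myopic arbitrageurs. Our benchmark restores a fraction $1/m$ of its funds to equal weights in each block, at no cost. Gains are measured in log-wealth above the constant product pool, and gas is ignored. We construct a pool, with no fee and no oracle, that keeps at least a fraction $\frac{\sqrt{2m}-1}{\sqrt{2m}+1}$ of the benchmark's gain on every price sequence. We prove that no strategy for posting curves and fees can guarantee more. The fraction is $3-2\sqrt2$ against rebalancing in every block, and exceeds $98\%$ when $m$ is one day of 12-second blocks. In the limit of small price changes, we also find the optimal fraction for every benchmark given by the realized variance of a finite linear filter of the returns.
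\end{abstract}

\section{Introduction}
Automated Market Makers (AMMs) such as Uniswap \cite{uniswap} hold reserves of two tokens and offer to trade them along a published curve. When the market price moves, arbitrageurs trade against the curve until it agrees with the market. In doing so they rebalance the portfolio of the \textit{liquidity provider} (LP): the pool sells the token that went up and buys the one that went down.

Rebalancing is valuable. If the logarithmic price changes are $\rho_1,\rho_2,\dots$, a portfolio kept at equal weights outgrows the geometric mean of the two tokens by about $\frac18\sum_t\rho_t^2$. A fee-free constant product pool has the same weights and receives none of this gain, since it trades at stale prices. This is the logarithmic form of \textit{loss-versus-rebalancing} \cite{lvr}.

Bar-On and Mansour \cite{baron} showed that an LP can be guaranteed a positive reward even under adversarial prices. Their guarantee draws on two outside resources. Every step must bring enough fee-paying volume, and the LP may rebalance for free between steps. This leaves open what liquidity provision can guarantee by itself, when all trades are arbitrage and these trades are also the only way to rebalance. The standard designs guarantee no share of the rebalancing gain. A fixed fee-free curve returns to its old value whenever the price does, and a fixed fee blocks all trades when the oscillations are small.

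In this work, we answer the question exactly, for an LP who controls the pool and faces myopic arbitrageurs. The benchmark is the \textit{$m$-rebalancer}, which restores a fraction $1/m$ of its funds to equal weights in every step, at no cost. Let $R_T(m)$ and $\Gamma_T$ be the log-wealth of the benchmark and of the LP, both in excess of the fee-free constant product pool. We show the following.
\begin{itemize}
\item An explicit pool, which needs no fee, oracle or volatility estimate, satisfies
\[ \Gamma_T\ge c_m R_T(m), \qquad c_m\triangleq\frac{\sqrt{2m}-1}{\sqrt{2m}+1}, \]
on every price sequence and at every time (Theorem \ref{thm:static}). There is no additive loss and no bound on the size of price changes.
\item The constant $c_m$ is optimal among all strategies that post their terms before the new price is known (Theorem \ref{thm:optimal}). This covers concentrated liquidity, dynamic fees, randomization, and oracles that are one step late. Any larger fraction forces linear regret, even when price changes are arbitrarily small.
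\item For small price changes, one formula gives the optimal fraction against the realized variance of any finite linear filter of the returns (Theorem \ref{thm:general}). For rebalancing once every $m$ steps with a random offset, it equals $\frac{\sqrt{m+1}-1}{\sqrt{m+1}+1}$.
\end{itemize}
So in the worst case only $c_1\approx17\%$ of loss-versus-rebalancing can be recovered, while almost the whole gain of slower rebalancing can be recovered on every path. We also extend the strategy to any number of tokens, with a somewhat smaller fraction, and learn the best $m$ online.

\subsection{Related Work}
Our objective and adversarial viewpoint follow \cite{baron}. That work studies a small LP in a shared pool with exogenous volume, so neither its guarantee nor ours implies the other. Chakraborty and Kearns \cite{ck} and Abernethy and Kale \cite{ak} gave pathwise guarantees for spread-based market making in order books.

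Under Brownian prices, fees can recover much of the rebalancing gain. See Tassy and White \cite{tassy}, Evans et al. \cite{evans} and Milionis et al. \cite{fees}. Feinstein et al. \cite{mandate} evaluate fee-charging pools as index funds under arbitrage-only flow.

The closest design to ours is the partially active AMM of Ko and Jeong \cite{ko}, which exposes a fraction $\beta$ of its reserves in each block. Under Brownian prices and short blocks it keeps a fraction $\frac{1-\beta}{2-\beta}<\frac12$ of the rebalancing gain \cite[Corollary 2]{ko}. Our pool also offers reduced liquidity. It differs in the price at which the curve opens, and this lets the fraction tend to one. Moving a curve toward an average of past prices goes back to Egorov \cite{egorov}. Willetts and Harrington \cite{wh} rebalance by changing the weights of a pool, and Willetts \cite{willetts} identifies the cost of such a change as a relative entropy. A cost of this form appears in Lemma \ref{lem:tracking}. Batching \cite{cf}, auctions \cite{amamm} and up-to-date oracles \cite{amini} reduce arbitrage losses by means outside our model.

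We use several known tools. These are the correspondence between AMMs and concave payoffs of Angeris et al. \cite{rmm}, the entropy accounting of Pal and Wong \cite{pal}, and the mixing of wealth of Cover \cite{cover}. Our impossibility proof combines shadow prices \cite{shadow} with Myerson's virtual values \cite{myerson}. Virtual values were used for one-shot AMM design in \cite{myersonian}, and are related to Glosten's tail expectations \cite{glosten}. To our knowledge, the optimal worst-case fraction was not known for any of our benchmarks.

\subsection{Outline}
Section \ref{sec:overview} describes AMMs through their value curves, and Section \ref{sec:model} defines the online model. We analyze strategies with a fixed $m$ in Section \ref{sec:static} and combine them in Section \ref{sec:adaptive}. Section \ref{sec:optimality} proves optimality, Section \ref{sec:general} treats general benchmarks, and Section \ref{sec:conclusions} concludes.

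\section{AMM Overview}\label{sec:overview}
A pool holds $x$ units of token A and $y$ units of token B. We measure values in token B, so at market price $p$ the reserves are worth $px+y$.

\subsection{Constant Product Market Makers}
A fee-free Uniswap v2 pool accepts any trade that preserves $xy=L^2$, and after arbitrage it is worth $2L\sqrt p$. If the price is multiplied by $e^\rho$, this value is multiplied by $e^{\rho/2}$. Without the trade it would have been multiplied by $(1+e^\rho)/2$. The logarithmic loss to the arbitrageur is therefore $\ln\cosh(\rho/2)\approx\rho^2/8$.

\subsection{General Curves}
A \textit{menu} is a closed set $\mathcal C\subseteq\mathbb R_{\ge0}^2$ of reserves that the pool is willing to move to. It contains the current reserves, since nobody is forced to trade. Any collection of range positions, limit orders and fees defines a menu, if we count collected fees as reserves. An arbitrageur picks a point of least value, so the pool ends up worth
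\[ V(p)=\min_{(x,y)\in\mathcal C}\,(px+y). \]
We call $V$ the \textit{value curve}. As in \cite{rmm}, it can be specified directly.

\begin{lemma}\label{lem:curve}
Let $(x,y)$ be the current reserves. Let $V:(0,\infty)\to(0,\infty)$ be differentiable and strictly concave, with $V(p)\le px+y$ for all $p$. Then $V$ is the value curve of a menu in which the unique best choice at price $p$ is $(V'(p),V(p)-pV'(p))$. This choice determines $p$.
\end{lemma}
\begin{proof}
Take all $(x',y')\ge0$ whose line $p\mapsto px'+y'$ lies above $V$. This set is closed and contains $(x,y)$. It contains every tangent of $V$, because the tangents of a positive concave function on $(0,\infty)$ have nonnegative slope and intercept. The only line above $V$ that touches it at $p$ is the tangent. Finally, $V'$ is injective.
\qed\end{proof}

\section{Online Learning Model}\label{sec:model}
An adversary fixes positive prices $p_0=1,p_1,\dots,p_T$, and we write $\rho_t\triangleq\ln(p_t/p_{t-1})$. The LP starts with $x_0=y_0=\frac12$, worth $M_0=1$. At each step $t=1,\dots,T$:
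\begin{enumerate}
\item The LP posts a menu, which may depend on $T$, on the history and on private randomness.
\item The price $p_t$ is revealed. An arbitrageur moves the reserves to a point $(x_t,y_t)$ of the menu that minimizes $M_t\triangleq p_tx_t+y_t$.
\end{enumerate}
The \textit{reward} is $G_T\triangleq\ln M_T$. The fee-free constant product pool has reward $\frac12\ln p_T$, so we define the \textit{excess reward} as
\[ \Gamma_T\triangleq G_T-\tfrac12\ln p_T. \]

\subsection{Assumptions}

\subsubsection{Order Flow}
There are no uninformed traders, and the LP cannot trade elsewhere. Arbitrageurs have no costs and are myopic: each takes the largest profit available in the current step, as in \cite{lvr,ko}.

\subsubsection{Control of the Pool}
The LP may replace the curve once per step, including the price at which it opens. This requires a pool with programmable pricing, and is more than a small LP can do in a shared Uniswap v3 pool.

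\subsubsection{Gas and Ticks}
We ignore gas costs and treat prices as continuous.

\subsection{Benchmark Reward}
We say that a portfolio has \textit{tilt} $\tau\in(-1,1)$ if a fraction $\frac{1+\tau}2$ of its value is in token A. If the price is multiplied by $r$, the value of this portfolio is multiplied by
\[ \ell_\tau(r)\triangleq\frac{1+\tau}2\,r+\frac{1-\tau}2. \]
A \textit{benchmark portfolio} trades at the market price for free. It enters step $t$ with tilt $b_{t-1}$, the price change moves its tilt to $a_t$, and it then trades to a tilt $b_t$ that depends on $p_0,\dots,p_t$. We set $a_0=b_0=0$. With $r=e^{\rho_t}$,
\begin{align}\label{eq:drift}
1+a_t=\frac{(1+b_{t-1})\,r}{\ell_{b_{t-1}}(r)}, && 1-a_t=\frac{1-b_{t-1}}{\ell_{b_{t-1}}(r)}.
\end{align}
Let
\[ \phi(\tau)\triangleq-\frac12\ln(1-\tau^2)=\sum_{j\ge1}\frac{\tau^{2j}}{2j}. \]
Multiplying the two equations in (\ref{eq:drift}) gives $\ln\ell_{b_{t-1}}(r)-\frac{\rho_t}2=\phi(a_t)-\phi(b_{t-1})$. Hence the excess reward of the benchmark is
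\begin{equation}\label{eq:benchmark}
R_T\triangleq\sum_{t=1}^T\Big(\ln\ell_{b_{t-1}}(e^{\rho_t})-\frac{\rho_t}2\Big)=\phi(a_T)+\sum_{t<T}\big(\phi(a_t)-\phi(b_t)\big).
\end{equation}
Dividing the same equations gives $a_t=\tanh(\artanh b_{t-1}+\rho_t/2)$. Thus $|a_t-b_{t-1}|\le|\rho_t|/2$, and near zero,
\begin{equation}\label{eq:taylor}
a_t=b_{t-1}+\frac{\rho_t}2+O\big((|b_{t-1}|+|\rho_t|)^3\big).
\end{equation}

\subsubsection{The $m$-Rebalancer}
For real $m\ge1$, the \textit{$m$-rebalancer} uses $b_t=(1-\frac1m)a_t$, which is the fixed-share update \cite{hw}. We denote its excess reward by $R_T(m)$. By Eq. \ref{eq:benchmark} it is nonnegative, and
\[ R_T(1)=\sum_{t=1}^T\ln\cosh\frac{\rho_t}2 \]
is the total logarithmic loss of the constant product pool.

By linearity, the wealth of the $m$-rebalancer is the expected wealth of a portfolio that fully rebalances with probability $1/m$ in each step. By Jensen's inequality, $R_T(m)$ is at least the expected excess reward of that portfolio.

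\section{Static Strategies}\label{sec:static}

\subsection{Tracking a Benchmark}
Algorithm \ref{alg:tracking} turns a benchmark portfolio into a pool. Its value curve is a weighted geometric mean of a constant product curve and the value of the benchmark's holdings.

\begin{algorithm}
\caption{\label{alg:tracking}Tracking Pool}
\begin{algorithmic}[1]
\Parameters{A benchmark portfolio, $\beta\in(0,1)$, and $\lambda=1-\beta$.}
\For{$0\le t<T$}
\State Compute the benchmark's tilts $a_t,b_t$, and set $\nu_t\leftarrow\frac\lambda\beta(a_t-b_t)$.
\State Post the value curve
\[ V_{t+1}(p_t r)=M_t\,\big((1-\nu_t^2)\,r\big)^{\beta/2}\,\ell_{b_t}(r)^{\lambda},\qquad r>0. \]
\State Read $p_{t+1}$ from the new reserves.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:tracking}
If $|\nu_t|<1$ for all $t<T$, then Algorithm \ref{alg:tracking} is a valid strategy, its reserves after step $t$ have tilt $\lambda a_t$, and
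\[ \Gamma_T=\lambda R_T-\beta\sum_{t<T}\phi(\nu_t). \]
\end{lemma}
\begin{proof}
Assume the tilt after step $t$ is $\lambda a_t$, which is true for $t=0$. Up to a constant factor, $V_{t+1}$ is a weighted geometric mean of the affine functions $r$, $1$ and $\ell_{b_t}(r)$, so it is positive, smooth and strictly concave. By the AM-GM inequality, $\sqrt{(1-\nu_t^2)r}\le\ell_{\nu_t}(r)$. Using AM-GM once more,
\[ V_{t+1}(p_tr)\le M_t\,\ell_{\nu_t}(r)^\beta\ell_{b_t}(r)^\lambda\le M_t\,\ell_{\beta\nu_t+\lambda b_t}(r)=M_t\,\ell_{\lambda a_t}(r). \]
The right side is the value of the current reserves at price $p_tr$, so Lemma \ref{lem:curve} applies. By Eq. \ref{eq:drift}, the share of token A in the new reserves is
\[ \frac{p_{t+1}V'_{t+1}(p_{t+1})}{V_{t+1}(p_{t+1})}=\frac\beta2+\lambda\,\frac{1+a_{t+1}}2=\frac{1+\lambda a_{t+1}}2, \]
which completes the induction. Finally,
\[ \ln\frac{M_{t+1}}{M_t}-\frac{\rho_{t+1}}2=\lambda\Big(\ln\ell_{b_t}(e^{\rho_{t+1}})-\frac{\rho_{t+1}}2\Big)-\beta\phi(\nu_t), \]
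and we sum over $t$.
\qed\end{proof}

The lemma shows two costs. The pool gives up a fraction $\beta$ of the benchmark's gain, and it pays about $\frac{\lambda^2}{2\beta}(a_t-b_t)^2$ for each of the benchmark's trades. We now balance them.

\subsection{Choosing the Liquidity}
The \textit{$m$-static strategy} is Algorithm \ref{alg:tracking} with the $m$-rebalancer and $\beta=1/\sqrt{2m}$. For this choice, put
\[ \alpha\triangleq1-\frac1m=1-2\beta^2,\qquad s\triangleq2\beta\lambda\le\frac12. \]
Then $b_t=\alpha a_t$ and $\nu_t=sa_t$, so Lemma \ref{lem:tracking} always applies. Since $1-\alpha^2=4\beta^2\lambda(1+\beta)$, we have
\begin{equation}\label{eq:cm}
c_m=\frac\lambda{1+\beta}=\frac{s^2}{1-\alpha^2}.
\end{equation}

\begin{theorem}\label{thm:static}
For every $m\ge1$, every $T$ and every sequence of positive prices, the $m$-static strategy satisfies
\[ \Gamma_T\ge\frac{\sqrt{2m}-1}{\sqrt{2m}+1}\,R_T(m). \]
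\end{theorem}
\begin{proof}
For every $j\ge1$, Eq. \ref{eq:cm} gives $s^{2j}\le s^2=c_m(1-\alpha^2)\le c_m(1-\alpha^{2j})$. Comparing power series term by term,
\[ \phi(sa)\le c_m\big(\phi(a)-\phi(\alpha a)\big)\qquad\text{for all }|a|<1. \]
By Eq. \ref{eq:benchmark}, this implies $\sum_{t<T}\phi(\nu_t)\le c_mR_T(m)$. Lemma \ref{lem:tracking} now yields $\Gamma_T\ge(\lambda-\beta c_m)R_T(m)=c_mR_T(m)$.
\qed\end{proof}

The tilt of the pool is $\lambda a_t$, so its weights drift no further than those of the benchmark. For intuition, when tilts are small the pool acts like a constant product pool that holds a fraction $\beta$ of the funds and opens at the price $p_t^{1-2\beta}(y_t/x_t)^{2\beta}$. The pool of \cite{ko} opens at $y_t/x_t$.

As in \cite{baron}, we can bound the reward using the average absolute price change $P\triangleq\frac1T\sum_t|\rho_t|$. Theorem \ref{thm:static} and the convexity of $\ln\cosh$ give:

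\begin{corollary}
For every price sequence, the reward of the $1$-static strategy satisfies
\[ G_T\ge\tfrac12\ln p_T+(3-2\sqrt2)\,T\ln\cosh\tfrac P2. \]
In particular, if $P$ is bounded away from zero and $\ln p_T\ge-o(T)$, the reward is positive for all large $T$.
\end{corollary}

No condition on trading volume is needed. Some condition on $p_T$ is necessary, since no strategy gains value while the price only falls.

\subsection{More Tokens}
Consider $k$ tokens and a target probability vector $w$ with positive entries. Menus are now subsets of $\mathbb R^k_{\ge0}$, all prices start at $1$, and excess rewards are measured above $\sum_iw_i\ln p_{T,i}$. In this subsection $a_t,b_t$ are vectors of portfolio weights, and the $m$-rebalancer uses $b_t=\alpha a_t+(1-\alpha)w$. Both it and the pool start at weights $w$.

\begin{proposition}
For every $m\ge1$ there is a strategy such that, on every price sequence,
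\[ \Gamma_T\ge c_m\Big(1-\frac{\Lambda^2-1}{\sqrt{2m}}\Big)R_T(m),\qquad\text{where }\Lambda\triangleq\max_{t<T,\,i}\frac{a_{t,i}}{w_i}\le\frac1{\min_iw_i}. \]
\end{proposition}
\begin{proof}
Let $\phi(a)=\sum_iw_i\ln(w_i/a_i)$. For a vector $r$ of price ratios we have $a_{t+1,i}=b_{t,i}r_i/(b_t\cdot r)$, so $R_T(m)$ again equals the right side of Eq. \ref{eq:benchmark}. Set $\nu_t=(1-s)w+sa_t$ and post the concave, homogeneous curve
\[ M_t\Big(e^{-\phi(\nu_t)}\prod_ir_i^{w_i}\Big)^\beta(b_t\cdot r)^\lambda\ \le\ M_t\,(\beta\nu_t+\lambda b_t)\cdot r=M_t\,(\beta w+\lambda a_t)\cdot r. \]
The proofs of Lemmas \ref{lem:curve} and \ref{lem:tracking} apply with gradients in place of tangents. They show that the pool has weights $\beta w+\lambda a_t$ and that $\Gamma_T=\lambda R_T(m)-\beta\sum_{t<T}\phi(\nu_t)$.

Fix $t$ and let $q_i=a_{t,i}/w_i$. Since $\sum_iw_i(q_i-1)=0$, we have $\phi(\nu_t)=\sum_iw_if_1(q_i)$ and $\phi(a_t)-\phi(b_t)=\sum_iw_if_2(q_i)$, where
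\[ f_1(q)=s(q-1)-\ln(1-s+sq),\quad f_2(q)=(1-\alpha)(q-1)+\ln\Big(\alpha+\frac{1-\alpha}q\Big). \]
Both functions vanish at $1$, and both derivatives have the sign of $q-1$. For $q\le\Lambda$,
\[ \frac{f_1'(q)}{f_2'(q)}=c_m\cdot\frac q{1-s+sq}\cdot\frac{(1+\alpha)(\alpha q+1-\alpha)}{\alpha q+1}\le c_m\Lambda^2, \]
because each of the two fractions is at most $\max(1,q)$. Hence $f_1\le c_m\Lambda^2f_2$ on $(0,\Lambda]$, and $\Gamma_T\ge(\lambda-\beta c_m\Lambda^2)R_T(m)$. Substituting $\lambda=c_m(1+\beta)$ gives the claim.
\qed\end{proof}

For the rest of the paper we return to two tokens with equal weights.

\section{Adaptive Strategy}\label{sec:adaptive}
The best rebalancing rate is not known in advance. An experts algorithm that shifts funds between strategies would need trades that our LP cannot make. Exponential weights with learning rate $1$ avoids this, since the weight of each expert is then its own wealth \cite{cover}.

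The \textit{adaptive strategy} gives a fraction $1/N$ of the initial reserves to each of the $m$-static strategies, $m=1,\dots,N$, and posts the sum of their value curves.

\begin{corollary}
For every price sequence, the adaptive strategy satisfies
\[ \Gamma_T\ge\max_{m\in\{1,\dots,N\}}c_mR_T(m)-\ln N. \]
\end{corollary}
\begin{proof}
The sum of the curves satisfies the conditions of Lemma \ref{lem:curve}, and its tangent is the sum of their tangents. So each account evolves as if it were alone. The total wealth is at least that of any single account, and we apply Theorem \ref{thm:static}.
\qed\end{proof}

\section{Optimality}\label{sec:optimality}
We now show that no strategy can improve on $c_m$. We construct random prices together with a \textit{virtual price} whose logarithm is a martingale. The LP will earn no more than the gain of rebalancing at the virtual price, while the benchmark trades at the market price, which oscillates more.

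\subsection{Virtual Prices}
Call bounded random variables $Z,I\ge0$ a \textit{virtual pair} if
\begin{equation}\label{eq:pair}
\E\int_0^Zg(v)\,dv=\E[I\,g(Z)]\qquad\text{for every bounded Borel function }g.
\end{equation}
For reserves $(x,y)$, let $f_{x,y}(v)\triangleq\ln(xe^{v/2}+ye^{-v/2})$. This is their excess log-value at price $e^v$, so that $\Gamma_T=f_{x_T,y_T}(\ln p_T)$. For nonzero reserves, $|f'_{x,y}|\le\frac12$ and $0\le f''_{x,y}\le\frac14$.

\begin{lemma}\label{lem:step}
Fix $S,\mu\in\mathbb R$ and a menu containing $(x,y)$. Let $(Z,I)$ be a virtual pair, let the next log-price be $X=S+\mu Z$, and put $U=\mu I$. Then the arbitrageur's choice $(x',y')$ satisfies
\[ \E f_{x',y'}(X-U)\le f_{x,y}(S)+\tfrac18\E U^2. \]
\end{lemma}
\begin{proof}
If the menu contains $(0,0)$, the left side is $-\infty$. Otherwise let $f$ be the pointwise minimum of the functions $f_{\tilde x,\tilde y}$ over the menu. It is $\frac12$-Lipschitz, hence differentiable outside a null set, on which we define $f'=0$. Applying (\ref{eq:pair}) to indicators of null sets shows that almost surely either $U=0$ or $f$ is differentiable at $X$.

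The function $f_{x',y'}$ lies above $f$ and touches it at $X$. So their derivatives agree at $X$ whenever $f$ is differentiable there. By Taylor's theorem, almost surely
\[ f_{x',y'}(X-U)\le f(X)-Uf'(X)+\tfrac18U^2. \]
Applying (\ref{eq:pair}) to $g(v)=\mu f'(S+\mu v)$ gives $\E f(X)-f(S)=\E[Uf'(X)]$. Taking expectations and using $f(S)\le f_{x,y}(S)$ proves the claim.
\qed\end{proof}

\subsection{The Adversary}
For a real power series $K(z)=\sum_{j\ge0}k_jz^j$, write $\|K\|^2=\sum_jk_j^2$ and $(K\rho)_t=\sum_jk_j\rho_{t-j}$, where sequences are zero at times $t\le0$. The \textit{filtered variance} is
\[ Q_T(K)\triangleq\frac18\sum_{t=1}^T(K\rho)_t^2. \]
In the next lemma, the series $D$ describes the gap between the market price and the virtual price.

\begin{lemma}\label{lem:adversary}
Let $K$ have absolutely summable coefficients, and let $D(z)=\sum_jd_jz^j$ be a real series with $\|D\|=1$ and $d_0\ge0$. Suppose that
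\begin{equation}\label{eq:dual}
c\,\big\|K\cdot(1+(1-z)D)\big\|^2>1.
\end{equation}
Then there are $\kappa,C>0$ with the following property. For every $\varepsilon\in(0,1]$, every $T$ and every strategy, some price sequence with all $|\rho_t|\le\varepsilon$ has
\[ \E\Gamma_T\le c\,Q_T(K)-\kappa\varepsilon^2T+C, \]
where the expectation is over the randomness of the strategy.
\end{lemma}
\begin{proof}
The left side of (\ref{eq:dual}) is continuous in $D$. Perturbing $D$ within the unit sphere, we may assume $0<d_0<1$. Write $K\cdot(1+(1-z)D)=\sum_je_jz^j$.

\textit{One step.} Let $Z$ have the Pareto tail $\Pr(Z>v)=(1+d_0v)^{-1-1/d_0}$ for $v\ge0$. It has mean $1$ and variance $\frac{1+d_0}{1-d_0}$. The ratio of its tail to its density, evaluated at $Z$, is $I=\frac{1+d_0Z}{1+d_0}$. Its virtual value is $\zeta=Z-I=\frac{Z-1}{1+d_0}$. Hence
\begin{align}\label{eq:moments}
I=1+d_0\zeta, && \E\zeta=0, && \E\zeta^2=\E I^2=\frac1{1-d_0^2}.
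\end{align}

\textit{One phase.} Take independent copies $(Z_t,I_t)$. Set $\mu_1=1$ and $\mu_t=\sum_{j\ge1}d_j\xi_{t-j}$ for $t\ge2$, where
\begin{align}\label{eq:process}
\xi_t=\mu_t(Z_t-I_t), && U_t=\mu_tI_t, && S_t=S_{t-1}+\xi_t, && \ln p_t=S_t+U_t,
\end{align}
and $S_0=U_0=0$. Note that $\ln p_t=S_{t-1}+\mu_tZ_t$, as Lemma \ref{lem:step} requires.

The $\xi_t$ are martingale differences, so they are orthogonal. By (\ref{eq:moments}), the numbers $\sigma_t\triangleq\E\xi_t^2=\E U_t^2$ satisfy
\[ \sigma_t=\frac{\E\mu_t^2}{1-d_0^2}=\sum_{j\ge1}\frac{d_j^2}{1-d_0^2}\,\sigma_{t-j}\qquad(t\ge2). \]
The coefficients on the right sum to $1$, because $\|D\|=1$. By induction, $\sigma_t\le\sigma_1$. Also, $\Sigma_n\triangleq\sum_{t\le n}\sigma_t$ tends to infinity, since a finite limit $\Sigma$ would satisfy $\Sigma=\sigma_1+\Sigma$. It follows that $\Sigma_{n-j}/\Sigma_n\to1$ for every fixed $j$.

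By (\ref{eq:moments}), $U_t=\mu_t+d_0\xi_t=(D\xi)_t+\mathbf 1[t=1]$. Since $\rho_t=\xi_t+U_t-U_{t-1}$, the variable $(K\rho)_t$ equals $\sum_je_j\xi_{t-j}$ plus a constant. Therefore
\[ \frac1{\Sigma_n}\sum_{t\le n}\Var (K\rho)_t=\sum_je_j^2\,\frac{\Sigma_{n-j}}{\Sigma_n}\ \longrightarrow\ \sum_je_j^2. \]
By (\ref{eq:dual}), we can fix $n$ such that
\begin{equation}\label{eq:gap}
\Delta\triangleq c\sum_{t\le n}\Var(K\rho)_t-\sum_{t\le n}\E U_t^2>0.
\end{equation}

\textit{Truncation.} In (\ref{eq:process}), replace each $(Z_t,I_t)$ by $(\min(Z_t,L),\,I_t\mathbf 1[Z_t<L])$. This is a virtual pair, as both sides of (\ref{eq:pair}) equal $\int_0^Lg(v)\Pr(Z>v)\,dv$. As $L\to\infty$, it converges to $(Z_t,I_t)$ in mean square. Each $\xi_t$ and $U_t$ is a finite linear combination of products of such variables with distinct time indices, so by independence it also converges in mean square. Thus (\ref{eq:gap}) still holds for some finite $L$, which we fix. All variables of the phase are now bounded.

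\textit{Repetition.} Run independent phases of length $n$. Each restarts the recursion for $\mu_t$ and continues from the last virtual log-price $S$. There is a constant $B\ge1$ bounding all $|\rho_t|$ and $|U_t|$. Multiply all the $\mu_t$, and hence all log-prices, by $\delta=\varepsilon/B$.

We have $f_{x_0,y_0}(S_0)=0$. Applying Lemma \ref{lem:step} at every step, conditionally on the past and on the posted menu, gives
\[ \E\Gamma_T\le\E f_{x_T,y_T}(S_T)+\tfrac12\E|U_T|\le\frac18\sum_{t\le T}\E U_t^2+\frac12. \]
Conditionally on the earlier phases, their contribution to $(K\rho)_t$ is a constant. Hence $\E(K\rho)_t^2$ is at least $\delta^2$ times the corresponding variance in (\ref{eq:gap}). So each complete phase contributes at most $-\delta^2\Delta/8$ to $\frac18\sum_t\E U_t^2-c\,\E Q_T(K)$, and the last incomplete phase contributes at most $n/8$. We get
\[ \E[\Gamma_T-c\,Q_T(K)]\le-\frac{\varepsilon^2\Delta}{8B^2}\Big\lfloor\frac Tn\Big\rfloor+\frac n8+\frac12. \]
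The prices are independent of the strategy's randomness, so some fixed price sequence satisfies the same bound.
\qed\end{proof}

\begin{theorem}\label{thm:optimal}
Let $m\ge1$ and $c>c_m$. There are $\kappa,C,\varepsilon_0>0$ such that for every $\varepsilon\in(0,\varepsilon_0]$, every $T$ and every strategy, some price sequence with all $|\rho_t|\le\varepsilon$ has
\[ \E\Gamma_T\le c\,R_T(m)-\kappa\varepsilon^2T+C. \]
\end{theorem}
\begin{proof}
With $\alpha,s$ as in Section \ref{sec:static}, take
\[ K(z)=\frac{\sqrt{1-\alpha^2}}{1-\alpha z},\qquad D(z)=\frac s{(1-s)-(\alpha-s)z}. \]
We have $(1-s)^2-(\alpha-s)^2=(1-\alpha)(1+\alpha-2s)=2\beta^2\cdot2\lambda^2=s^2$. Summing a geometric series gives $\|D\|=1$, and clearly $d_0>0$. Moreover, $1+(1-z)D=(1-\alpha z)D/s$, so by Eq. \ref{eq:cm},
\[ \big\|K\cdot(1+(1-z)D)\big\|^2=\frac{1-\alpha^2}{s^2}=\frac1{c_m}. \]
Thus Lemma \ref{lem:adversary} applies, and it remains to compare $R_T(m)$ with $Q_T(K)$. Implied constants below depend only on $m$.

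From $|a_t|\le\alpha|a_{t-1}|+\varepsilon/2$ we get $|a_t|\le m\varepsilon/2$. Then Eq. \ref{eq:taylor} gives $a_t=\alpha a_{t-1}+\rho_t/2+O(\varepsilon^3)$, and hence $a_t=\frac12\sum_j\alpha^j\rho_{t-j}+O(\varepsilon^3)$. By Eq. \ref{eq:benchmark},
\[ R_T(m)\ge\sum_{t\le T}\big(\phi(a_t)-\phi(\alpha a_t)\big)\ge\frac{1-\alpha^2}2\sum_{t\le T}a_t^2=Q_T(K)-O(\varepsilon^4T). \]
For small enough $\varepsilon_0$, the error term is absorbed by halving $\kappa$.
\qed\end{proof}

\section{General Benchmarks}\label{sec:general}
Algorithm \ref{alg:tracking} and Lemma \ref{lem:adversary} also match for every finite filter, when price changes are small. Fix a real polynomial $K\ne0$. On the unit circle, let $W=|(1-z)K|^2$, and denote the mean of a function $g$ by $\langle g\rangle$. Define $c(K)$ by
\[ \frac1{c(K)}\triangleq\inf_{u>\max W}J(u),\qquad J(u)\triangleq u\left(1+\left\langle\frac{-\ln(1-W/u)}{|1-z|^2}\right\rangle\right). \]

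We use the Fej\'er--Riesz theorem \cite{riesz}: a strictly positive cosine polynomial equals $|H|^2$ on the unit circle, for some real polynomial $H$ with no zeros in the closed unit disk.

\begin{lemma}\label{lem:factor}
There are a number $u>\max W$ and a real polynomial $H$, with no zeros in the closed unit disk, such that:
\begin{enumerate}
\item[(a)] $H(1)=1$, $H'(1)>0$, and $|H|^2=1-W/u$ on the unit circle.
\item[(b)] $1/c(K)=u\,(1+H'(1))=\|K/H\|^2$.
\item[(c)] The series $D=\frac{1/H-1}{1-z}$ has $\|D\|=1$ and $D(0)\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $g$ be analytic near the closed disk, with real coefficients $g_j$ and $g(1)=0$. Then $-2\Real g=\sum_jg_j|1-z^j|^2$ on the circle. Since $\langle|1-z^j|^2/|1-z|^2\rangle=j$,
\begin{equation}\label{eq:derivative}
\left\langle\frac{-2\Real g}{|1-z|^2}\right\rangle=g'(1).
\end{equation}
For $u>\max W$, factor $1-W/u=|H|^2$. As $W(1)=0$, we can choose the sign so that $H(1)=1$. Applying (\ref{eq:derivative}) to $g=\ln H$ shows that the mean in the definition of $J$ equals $H'(1)$. This gives (a) and $J(u)=u(1+H'(1))$.

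Differentiating under the mean,
\[ J'(u)=1+\left\langle\frac{-\ln(1-W/u)}{|1-z|^2}\right\rangle-\left\langle\frac{|K|^2}{u-W}\right\rangle. \]
At a maximizer of $W$ we have $z\ne1$ and $K\ne0$, and $\max W-W$ vanishes there to a finite order of at least two. So as $u\downarrow\max W$, the first mean stays bounded and the second diverges, giving $J'(u)\to-\infty$. Since also $J(u)\ge u$, the infimum is attained at a point with $J'(u)=0$. Fix this $u$. Using $u-W=u|H|^2$, we get
\begin{equation}\label{eq:foc}
\left\langle\frac{|K|^2}{u|H|^2}\right\rangle=1+H'(1),
\end{equation}
which proves (b).

For (c), write $|1/H-1|^2=(|H|^{-2}-1)-2\Real(1/H-1)$, divide by $|1-z|^2$ and take the mean. The first term gives $1+H'(1)$ by (\ref{eq:foc}), and the second gives $-H'(1)$ by (\ref{eq:derivative}). Hence $\|D\|=1$. Finally, $H$ has no zeros on $[0,1]$ and $|H|\le1$ on the disk, so $0<H(0)\le1$ and $D(0)\ge0$.
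\qed\end{proof}

\begin{theorem}\label{thm:general}
Let $K\ne0$ be a real polynomial.
\begin{enumerate}
\item[(i)] There is a strategy such that, for all small enough $\varepsilon$ and every price sequence with all $|\rho_t|\le\varepsilon$,
\[ \Gamma_T=c(K)\,Q_T(K)+O(\varepsilon^2+\varepsilon^4T). \]
The implied constant depends only on $K$.
\item[(ii)] For every $c>c(K)$ there are $\kappa,C>0$ such that for every $\varepsilon\in(0,1]$, every $T$ and every strategy, some price sequence with all $|\rho_t|\le\varepsilon$ has
\[ \E\Gamma_T\le c\,Q_T(K)-\kappa\varepsilon^2T+C. \]
\end{enumerate}
\end{theorem}
\begin{proof}
Take $u,H,D$ from Lemma \ref{lem:factor}. Since $1+(1-z)D=1/H$, part (ii) follows from Lemma \ref{lem:adversary}.

For part (i), set $\beta=1/(1+H'(1))$, so that $\lambda/\beta=H'(1)$ and $c(K)=\beta/u$. Define
\[ Y=\frac\beta\lambda\cdot\frac{1-H}{1-z},\qquad F=\frac{1-Y}{1-z}. \]
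Both are polynomials, because $H(1)=1$ and $Y(1)=1$. Run Algorithm \ref{alg:tracking} with the benchmark $b_t=\frac12(F\rho)_t$. By Eq. \ref{eq:taylor},
\[ a_t=\tfrac12\big((1+zF)\rho\big)_t+O(\varepsilon^3),\qquad a_t-b_t=\tfrac12(Y\rho)_t+O(\varepsilon^3). \]
In particular, $|b_t|,|\nu_t|<1$ for small $\varepsilon$. Lemma \ref{lem:tracking}, Eq. \ref{eq:benchmark} and $\phi(\tau)=\tau^2/2+O(\tau^4)$ give
\[ \Gamma_T=\frac18\sum_{t\le T}\Big(\lambda\big((1+zF)\rho\big)_t^2-\lambda(F\rho)_t^2-\frac{\lambda^2}\beta(Y\rho)_t^2\Big)+O(\varepsilon^2+\varepsilon^4T). \]
Extend $\rho$ by zeros after time $T$ and sum over all $t$. This changes both the sum above and $Q_T(K)$ by $O(\varepsilon^2)$. By Parseval's identity, it now suffices to show that on the unit circle,
\[ \lambda\big(|1+zF|^2-|F|^2\big)-\frac{\lambda^2}\beta|Y|^2=c(K)|K|^2. \]
For $z\ne1$ on the circle, $2\Real\frac z{1-z}=-1$ and $\frac z{(1-z)^2}=-\frac1{|1-z|^2}$. Hence the first term is
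\[ \lambda\big(1+2\Real(zF)\big)=-2\lambda\Real\frac{zY}{1-z}=\frac{2\beta\Real(1-H)}{|1-z|^2}. \]
The left side therefore equals
\[ \beta\,\frac{2\Real(1-H)-|1-H|^2}{|1-z|^2}=\beta\,\frac{1-|H|^2}{|1-z|^2}=\frac\beta u|K|^2, \]
as required.
\qed\end{proof}

\begin{corollary}\label{cor:periodic}
For an integer $m\ge1$, consider the expected excess reward of restoring equal weights once every $m$ steps, with a uniformly random offset. In the small-change sense of Theorem \ref{thm:general}, the optimal fraction of this reward is
\[ \frac{\sqrt{m+1}-1}{\sqrt{m+1}+1}. \]
\end{corollary}
\begin{proof}
Up to $O(\varepsilon^2)$, this reward is $\frac1m\sum_{t\le T}\ln\cosh\frac{\rho_t+\dots+\rho_{t-m+1}}2$. This equals $Q_T(K)+O(\varepsilon^4T)$ for $K=(1+z+\dots+z^{m-1})/\sqrt m$. Here $W=|1-z^m|^2/m$. Write $u=1/(mv(1-v))$ with $0<v<\frac12$. Then $H=1-v+vz^m$, and
\[ J(u)=\frac{1+mv}{mv(1-v)}=\frac1m\Big(\frac1v+\frac{m+1}{1-v}\Big). \]
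The minimum is $(1+\sqrt{m+1})^2/m$, attained at $v=1/(1+\sqrt{m+1})$. Its reciprocal is the claimed fraction.
\qed\end{proof}

Table \ref{table:values} evaluates the two formulas.

\begin{table}[h]
\centering
\begin{tabular}{|c||c|c|c|c|c|}
\hline
Time scale & 1 block & 1 minute & 10 minutes & 1 hour & 1 day \\
\hline
$m$ & $1$ & $5$ & $50$ & $300$ & $7200$ \\
\hline
$m$-rebalancer (all prices) & $0.172$ & $0.519$ & $0.818$ & $0.922$ & $0.983$ \\
\hline
Periodic (small changes) & $0.172$ & $0.420$ & $0.754$ & $0.891$ & $0.977$ \\
\hline
\end{tabular}
\caption{The optimal worst-case fraction of the rebalancing gain, for 12-second blocks.}
\label{table:values}
\end{table}

\section{Conclusions}\label{sec:conclusions}
We studied adversarial liquidity provision with no uninformed volume and no free rebalancing. A pool that posts one curve per block to myopic arbitrageurs can guarantee a fraction $\frac{\sqrt{2m}-1}{\sqrt{2m}+1}$ of the excess reward of the $m$-rebalancer, and no more. The optimal curve is explicit and needs no oracle. Fees, randomization and delayed oracles cannot improve its worst-case fraction. For small price changes, the same construction is optimal against the filtered variance of every finite filter.

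Our hard price sequences have predictable directions and vary widely in scale, so larger fractions may be possible on restricted classes of prices. Further open problems are to find the exact fraction for unequal weights under large price changes, and to allow for fee-paying volume, gas costs, and arbitrageurs who control several consecutive blocks.

\begin{thebibliography}{99}
\bibitem{ak} Abernethy, J., Kale, S.: Adaptive market making via online learning. In: NeurIPS (2013)
\bibitem{amamm} Adams, A., Moallemi, C.C., Reynolds, S., Robinson, D.: am-AMM: An auction-managed automated market maker. arXiv:2403.03367 (2024)
\bibitem{uniswap} Adams, H., Zinsmeister, N., Salem, M., Keefer, R., Robinson, D.: Uniswap v3 core. Whitepaper (2021)
\bibitem{amini} Amini, H., Feinstein, Z.: Oracle-parametrized constant function market makers: From price feeds to pricing rules. arXiv:2609.33799 (2026)
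\bibitem{rmm} Angeris, G., Evans, A., Chitra, T.: Replicating market makers. arXiv:2103.14769 (2021)
\bibitem{baron} Bar-On, Y., Mansour, Y.: Uniswap liquidity provision: An online learning approach. arXiv:2302.00610 (2023)
\bibitem{cf} Canidio, A., Fritsch, R.: Arbitrageurs' profits, LVR, and sandwich attacks: Batch trading as an AMM design response. arXiv:2307.02074 (2023)
\bibitem{ck} Chakraborty, T., Kearns, M.: Market making and mean reversion. In: ACM EC (2011)
\bibitem{cover} Cover, T.M.: Universal portfolios. Mathematical Finance 1(1) (1991)
\bibitem{egorov} Egorov, M.: Automatic market-making with dynamic peg. Whitepaper (2021)
\bibitem{evans} Evans, A., Angeris, G., Chitra, T.: Optimal fees for geometric mean market makers. In: Financial Cryptography and Data Security Workshops (2021)
\bibitem{mandate} Feinstein, Z., Florescu, I., O'Leary, S.: Mandate without managers: Automated market makers as verifiable portfolio products. arXiv:2608.02917 (2026)
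\bibitem{glosten} Glosten, L.R.: Is the electronic open limit order book inevitable? Journal of Finance 49(4) (1994)
\bibitem{hw} Herbster, M., Warmuth, M.K.: Tracking the best expert. Machine Learning 32(2) (1998)
\bibitem{shadow} Kallsen, J., Muhle-Karbe, J.: On using shadow prices in portfolio optimization with transaction costs. Annals of Applied Probability 20(4) (2010)
\bibitem{ko} Ko, S., Jeong, S.: Partially active automated market makers. arXiv:2602.09887 (2026)
\bibitem{fees} Milionis, J., Moallemi, C.C., Roughgarden, T.: Automated market making and arbitrage profits in the presence of fees. arXiv:2305.14604 (2023)
\bibitem{myersonian} Milionis, J., Moallemi, C.C., Roughgarden, T.: A Myersonian framework for optimal liquidity provision in automated market makers. In: ITCS (2024)
\bibitem{lvr} Milionis, J., Moallemi, C.C., Roughgarden, T., Zhang, A.L.: Automated market making and loss-versus-rebalancing. arXiv:2208.06046 (2022)
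\bibitem{myerson} Myerson, R.B.: Optimal auction design. Mathematics of Operations Research 6(1) (1981)
\bibitem{pal} Pal, S., Wong, T.K.L.: Energy, entropy, and arbitrage. arXiv:1308.5376 (2013)
\bibitem{riesz} Riesz, F., Sz.-Nagy, B.: Functional Analysis. Ungar (1955)
\bibitem{tassy} Tassy, M., White, D.: Growth rate of a liquidity provider's wealth in $XY=c$ automated market makers. Manuscript (2020)
\bibitem{willetts} Willetts, M.: Riemannian geometry of optimal rebalancing in dynamic weight automated market makers. arXiv:2603.05326 (2026)
\bibitem{wh} Willetts, M., Harrington, C.: Optimal rebalancing in dynamic AMMs. arXiv:2403.18737 (2024)
\end{thebibliography}

\end{document}
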